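# The Price of Cross-Validation under Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth of a local polynomial estimator is commonly chosen by cross-validating a Bregman divergence. We ask how the quality of this choice depends on the concave generating function $q$, which need not be smooth. Let $I(\eta)$ be the integrated squared increment of $q'$ at lag $\eta$, and let $\eta_n$ solve $I(\eta)=n\eta^4$. For binary responses, we show that leave-one-out cross-validation loses $O_P(\eta_n^2)$ in prediction error against the best bandwidth. This order is exact as long as it does not exceed the excess error of the best bandwidth, and it involves neither the dimension, the polynomial degree nor the kernel. We deduce necessary and sufficient conditions on $q$ for the classical order $1/n$ and for asymptotic optimality. For a family of losses that includes the misclassification loss, the selected bandwidth has a non-normal limit law governed by fractional Brownian motion.

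*Key words and Phrases:* Bandwidth Selection; Cube Root Asymptotics; Generating Function; Local Polynomial Regression; Misclassification Loss; Prediction Error.

*Short title:* Cross-Validation under Bregman Divergence

## 1 Introduction

A loss function enters nonparametric prediction twice: once to fit the estimator and once to tune it. Zhang and Jiang (2006) studied the first use for the class of Bregman divergences (BD); see also Zhang, Jiang and Shang (2009). They found that the limit law of a univariate local polynomial estimator is the same for all smooth BD. They also noted that the misclassification loss is a BD to which their bandwidth theory does not apply, and they chose the bandwidth in their examples by cross-validation. This suggests a question about the second use. *How much does cross-validation lose under a given BD, and which feature of the generating function decides the answer?*

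Answers are known at the two ends of the class. Under the quadratic loss, cross-validation is asymptotically optimal (Härdle and Marron, 1985). In one dimension it loses order $1/n$, and the bandwidth has relative error $n^{-1/10}$ (Härdle, Hall and Marron, 1988). Fan and Zhang (2005) and Zhang (2008) developed cross-validation for smooth BD. Under the misclassification loss, Hall and Kang (2005) showed that it fails to find the optimal bandwidths of a univariate kernel classifier; see also Ghosh and Hall (2008). For general losses, hold-out oracle inequalities have remainders defined by fixed point equations similar to ours (Massart, 2007, Chapter 8). Those are upper bounds, and they rely on an independent validation sample.

We obtain matching upper and lower bounds for leave-one-out cross-validation in every dimension, allowing $-q''$ to be an arbitrary measure inside the range of the regression function. To our knowledge, neither these bounds nor the resulting characterizations and limit laws were known. The main tool is a moment inequality for leave-one-out sums that requires no continuity of the loss.

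Section 2 defines the resolution of a BD. Section 3 shows that it determines the price of cross-validation. Section 4 gives limit laws for classification losses, and Section 5 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2 Resolution of a Bregman Divergence

### 2.1 Definition and properties

For a concave function $q$ on $[0,1]$ with right derivative $q'$, the BD is
$$Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu).$$
Predictions $\mu$ are clipped to a fixed interval $J=[j_0,j_1]\subset(0,1)$ before $Q$ is evaluated. Let $\lambda$ be the measure $-q''$ restricted to $(j_0,j_1]$, assumed nonzero. Then
$$Q(y,\mu)-Q(y,\mu')=\int_{(\mu',\mu]}(t-y)\,\lambda(dt),\qquad \mu'\le\mu. \tag{2.1}$$
This is the familiar representation of a BD as a mixture of misclassification losses (Schervish, 1989). Define
$$I(\eta)=\int_{\mathbb R}\lambda((t,t+\eta])^2\,dt .$$

**Definition 1** The *resolution* of $Q$ at sample size $n$ is the smallest positive solution $\eta_n$ of $I(\eta)=n\eta^4$.

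We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

**Lemma 1** *For any nonzero finite measure $\lambda$:*

*(i) $t^2I(\eta)/4\le I(t\eta)\le tI(\eta)$ for $0<t\le1$, and $\eta^2\lesssim I(\eta)\lesssim\eta$ for $\eta\le1$;*

*(ii) an interval of length $\eta$ has measure at most $2\{I(\eta)/\eta\}^{1/2}$;*

*(iii) $I(\eta)/\eta\to\sum_t\lambda(\{t\})^2$ as $\eta\to0$;*

*(iv) $I(\eta)/\eta^2$ is bounded if $\lambda$ has a square integrable density, and otherwise tends to infinity as $\eta\to0$.*

In particular, $\eta_n$ exists and $n^{-1/2}\lesssim\eta_n\lesssim n^{-1/3}$.

### 2.2 Examples

- For the quadratic loss, the binomial deviance and the exponential loss, $\eta_n\asymp n^{-1/2}$.
- For the misclassification loss with cost $c$, $\lambda$ is the unit mass at $c$, and $\eta_n=n^{-1/3}$.
- If $\lambda$ is a rescaled middle-thirds Cantor measure, then $I(\eta)\asymp\eta^{1+D}$ with $D=\log2/\log3$, and $\eta_n\asymp n^{-1/(3-D)}$.
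- The family
$$q_\beta(\mu)=-|\mu-c|^\beta/(2\beta),\qquad 1\le\beta\le2, \tag{2.2}$$
joins the misclassification loss ($\beta=1$) to a quadratic loss ($\beta=2$). Its resolution has order $n^{-1/(5-2\beta)}$ for $\beta<3/2$, order $(\log n/n)^{1/2}$ for $\beta=3/2$, and order $n^{-1/2}$ for $\beta>3/2$.

## 3 Bandwidth Selection under Bregman Divergence

### 3.1 Local estimation and prediction error

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$ on $\mathbb R^d\times\{0,1\}$. Let $f$ be the design density and $m(x)=E(Y|X=x)$. Let $\hat m_h$ be the local least squares polynomial estimator of odd degree $p$, with kernel $K$ and bandwidth $h$, set to $1/2$ where the local design is singular. Put $s=p+1$.

For a weight function $w$, define
$$\mathrm{CV}(h)=\frac1n\sum_{i=1}^n w(X_i)Q\{Y_i,\hat m_h^{-i}(X_i)\},\qquad L(h)=\int Q(m,\hat m_h)\,wf\,dx,$$
where $\hat m_h^{-i}$ omits the $i$th observation. By the Pythagorean equality (Zhang and Jiang, 2006, Theorem 2), $R_n(h)=EL(h)$ is the weighted prediction error in excess of that of the Bayes rule. Let $\hat h$ and $h_{\rm opt}$ be the smallest minimizers of $\mathrm{CV}$ and $R_n$ over the grid in Condition A5. We call $R_n(\hat h)-R_n(h_{\rm opt})$ the *price* of cross-validation.

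Let $\mathbf p(u)$ be the vector of monomials of degree at most $p$, beginning with $1$, and let $S=\int\mathbf p\mathbf p^TK$. The equivalent kernel is $K^*(u)=e_1^TS^{-1}\mathbf p(u)K(u)$. The usual bias and variance functions are
$$b(x)=\sum_{|\alpha|=s}\frac{\partial^\alpha m(x)}{\alpha!}\int u^\alpha K^*(u)\,du,\qquad v(x)=\frac{m(x)\{1-m(x)\}}{f(x)}\int K^{*2}.$$
Define a measure $\Lambda$ by
$$\Lambda(\phi)=\int\lambda(dt)\int_{\{m=t\}}\frac{\phi}{|\nabla m|},$$
where the inner integral uses surface measure (counting measure if $d=1$). If $\lambda$ has a density, then $\Lambda(dx)=\lambda(m(x))\,dx$. Put $A=\Lambda(wfb^2)/2$ and $B=\Lambda(wfv)/2$.

Lemma 4 in the Appendix shows that $R_n(h)\sim\bar R(h)=Ah^{2s}+B/(nh^d)$ uniformly over the grid. Hence
$$h_{\rm opt}\sim h_0=\Big(\frac{dB}{2sAn}\Big)^{1/(2s+d)},\qquad R_n(h_{\rm opt})\asymp\delta_n^2,\qquad\text{where }\delta_n=h_0^s .$$
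These orders are the same for all $q$.

### 3.2 The price of cross-validation

**Theorem 1** *Assume Condition A in the Appendix, and put $\Delta_n=\eta_n/\delta_n$.*

*(a) $R_n(\hat h)-R_n(h_{\rm opt})=O_P(\eta_n^2)$. If $\Delta_n\to0$, then also $\hat h/h_{\rm opt}-1=O_P(\Delta_n)$.*

*(b) There is $\epsilon>0$ such that, for all large $n$, with probability at least $\epsilon$,*
$$R_n(\hat h)-R_n(h_{\rm opt})\ge\epsilon\min(\eta_n,\delta_n)^2\quad\text{and}\quad|\hat h/h_{\rm opt}-1|\ge\epsilon\min(\Delta_n,1).$$

Thus the order of the best attainable error depends on $d$ and $p$ but not on the loss. The order of the price of finding it, whenever that price is the smaller term, depends on the loss but not on $d$ or $p$. Two characterizations follow.

**Theorem 2** *Assume Condition A.*

*(a) The price is $O_P(1/n)$ if and only if $\lambda$ has a square integrable density.*

*(b) $R_n(\hat h)/R_n(h_{\rm opt})\to1$ in probability if and only if*
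$$I(\eta)=o(\eta^{2-d/(p+1)})\qquad\text{as }\eta\to0. \tag{3.1}$$

By Lemma 1, (3.1) holds for every $q$ if $d>p+1$. If $d=p+1$, it holds exactly when $\lambda$ has no atom, that is, when $q$ has no corner in $(j_0,j_1]$.

If $d<p+1$, differentiability is not enough. For the univariate local linear estimator, (3.1) reads $I(\eta)=o(\eta^{3/2})$. It fails for the strictly concave, continuously differentiable functions $q_\beta$ with $1<\beta\le5/4$. It holds in the Cantor example, although there $q''=0$ almost everywhere.

## 4 Applications to Classification

Under the quadratic loss the selected bandwidth is asymptotically normal (Härdle, Hall and Marron, 1988). Near the classification end of the family (2.2), a different law appears. For $1\le\beta<3/2$, condition (3.1) is $d>s(3-2\beta)$.

Put $K^\circ(u)=dK^*(u)+u^T\nabla K^*(u)$. For $x$ on the decision boundary $\{m=c\}$, let $N_x$ be normal with mean $sb(x)$ and variance $2sA\,c(1-c)\int K^{\circ2}/\{dBf(x)\}$. Define
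$$\Omega=c(1-c)\int_{\{m=c\}}\frac{w^2f}{|\nabla m|}\,E|N_x|^{2\beta-1}.$$

**Theorem 3** *Let $q=q_\beta$ with $1\le\beta<3/2$ and $c\in m(\{w>0\})$. Assume Condition A, $d\ge2$ and $d>s(3-2\beta)$. Then*
$$\frac{\hat h/h_{\rm opt}-1}{\Delta_n}\ \xrightarrow{\ \mathcal L\ }\ \arg\min_{t\in\mathbb R}\big\{\Omega^{1/2}\,\mathbb B(t)+s(2s+d)A\,t^2\big\},$$
*where $\mathbb B$ is two-sided fractional Brownian motion with Hurst index $\beta-1/2$.*

For the misclassification loss, the limit is a multiple of the law of Chernoff (1964), familiar from cube root asymptotics (Kim and Pollard, 1990). The fractional version arose in a different problem in McKeague and Sen (2010).

The difference between losses can be large even when both are asymptotically optimal. For a local linear classifier with three predictors, cross-validating the error rate locates its optimal bandwidth with relative error $n^{-1/21}$. Cross-validating the deviance locates its own with relative error $n^{-3/14}$.

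## 5 Discussion

When (3.1) fails for the misclassification loss, one can round the corner of $q$. Replace the unit mass at $c$ by the uniform law on $[c-\omega,c+\omega]$. Then (3.1) holds, and $A$ and $B$ tend to their misclassification values as $\omega\to0$. A diagonal argument therefore gives $\omega_n\to0$ for which the rounded criterion is asymptotically optimal for the misclassification risk.

We have treated least squares fitting, smooth $m$ and $f$, and regions without critical points of $m$. When $\eta_n/\delta_n\to\infty$, Theorem 1 shows that cross-validation is not optimal, but places its price only between the orders $\delta_n^2$ and $\eta_n^2$.

## Appendix: Proofs of Main Results

**Condition A:**

A1. The weight $w\ge0$ is $C^\infty$ with compact support. On an open neighborhood of that support, $f$ and $m$ are $C^\infty$, $f>0$, $\nabla m\ne0$, and $m$ takes values in the interior of $J$.

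A2. $K$ is an even $C^\infty$ probability density, positive exactly on the open unit ball.

A3. There is a compact set $J_0\subset m(\{w>0\})$ with $\lambda(J_0)>0$, outside which $\lambda$ has a bounded density.

A4. $A>0$.

A5. The grid is $[n^{-a_2},n^{-a_1}]\cap n^{-2}\mathbb Z$, where $0<a_1<1/(2s+d)<a_2<1/(d+2)$.

Condition A3 says that the singularities of $q$ occur at probabilities that $m$ attains. It implies $B>0$. Let $I_0$ be the analogue of $I$ for $\lambda$ restricted to $J_0$. Since $I^{1/2}\le I_0^{1/2}+O(\eta)$, Lemma 1(i) gives $I(\eta)\asymp I_0(\eta)$ for $\eta\le1$.

### Proof of Lemma 1

By Fubini's theorem, $I(\eta)=\iint(\eta-|t-t'|)_+\lambda(dt)\lambda(dt')$. So $I(\eta)/\eta$ is nondecreasing and bounded, and (iii) holds. Minkowski's inequality gives $I(k\eta)\le k^2I(\eta)$ for integers $k\ge1$, and (i) follows.

If an interval of length $\eta$ has mass $a$, then $\eta a^2\le I(2\eta)\le4I(\eta)$, which is (ii).

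Finally, $I(\eta)^{1/2}/\eta$ is the $L^2$ norm of $\lambda$ convolved with a uniform density of width $\eta$. Young's inequality and weak compactness in $L^2$ give (iv).

### Proof of Theorem 1

We first fix notation and prove five lemmas. Throughout, $n$ is large and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

*Poisson sampling.* All our statistics depend only on the observations with $X_i\in\mathcal U$, where $\mathcal U$ is a compact neighborhood of the support of $w$ inside the open set of A1. Note that $\rho=P(X\in\mathcal U)<1$.

Compare the sample with a Poisson process $\mathcal N$ of intensity $nP$, both restricted to $\mathcal U$. When $j$ points fall in $\mathcal U$, the likelihood ratio is
$$P\{\mathrm{Po}(n-n\rho)=n-j\}/P\{\mathrm{Po}(n)=n\}.$$
By Stirling's formula this is bounded above, and bounded below when $|j-n\rho|=O(\sqrt n)$. So the two schemes are mutually contiguous, and upper bounds on moments pass from the Poisson scheme to the original one. We use the Poisson scheme unless stated otherwise, while $R_n$ and $h_{\rm opt}$ keep their original meaning.

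We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a sum over distinct points $z_1,\dots,z_j$ of $\mathcal N$,
$$E\sum F(z_1,\dots,z_j;\mathcal N)=n^j\int EF(z_1,\dots,z_j;\mathcal N\cup\{z_1,\dots,z_j\})\,P^j(dz).$$

*Blocks and cells.* A *block* is an interval $[H,2H]$ that meets the grid. Put $\kappa=(nH^d)^{-1}$ and $\delta=H^s+\kappa^{1/2}$. By A5 there is $\gamma>0$ such that $H+\delta/H\lesssim n^{-4\gamma}$. All bounds are uniform over blocks.

Take a smooth nonnegative partition of unity $\varphi_C(x)=\varphi(x/H-k)$, $k\in\mathbb Z^d$, with $\varphi$ supported in $[-1,1]^d$. The corresponding *cell* is $C=H(k+[-2,2]^d)$, with center $x_C$. We keep only the cells with $w\varphi_C\not\equiv0$.

Let $J_C$ be the closed $H$-neighborhood of $m(C)$. Let $I_C$ be the analogue of $I$ for $\lambda$ restricted to $J_C$, and put $\pi_C=H^{d-1}\lambda(J_C)$. Since $\nabla m\neq0$, we have $\Lambda(C)\lesssim\pi_C$, and each $t$ lies in $J_C$ for $O(H^{1-d})$ cells. The double integral formula for $I$ and Lemma 1(ii) give
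$$\sum_C\pi_C\lesssim1,\qquad\sum_CH^{d-1}I_C(\eta)\lesssim I(\eta),\qquad\sum_C\pi_C^2\lesssim\Pi^2:=H^{d-2}I(H). \tag{A.1}$$
Put $\sigma(\Delta)=\{nI(\delta\Delta)\}^{1/2}$ for $0<\Delta\le1$. Comparing $I(H)$ with $I(\delta\Delta)$ and with $I(\eta_n)$ by Lemma 1(i) gives
$$\Delta\,n\kappa\Pi\lesssim\sigma(\Delta),\qquad\kappa^{1/2}\Pi\lesssim\eta_n. \tag{A.2}$$

Call $\xi_C$ *local* if it depends only on the observations within $2H$ of $C$. Local variables split into a bounded number of independent families. Hence, by the Marcinkiewicz–Zygmund inequality,
$$\Big\|\sum_C(\xi_C-E\xi_C)\Big\|_k\lesssim\Big(\sum_C\|\xi_C\|_k^2\Big)^{1/2},\qquad k\ge2. \tag{A.3}$$

*The estimator on a cell.* Put $\varepsilon_i=Y_i-m(X_i)$ and
$$\zeta_h(x)=\frac1{nh^df(x)}\sum_iK^*\Big(\frac{X_i-x}h\Big)\varepsilon_i .$$
Given points $z_a=(x_a,y_a)$ and weights $\theta_a\in[0,1]$, $a=1,\dots,j$, let $\mu_a$ be the estimate at $x_a$ with bandwidth $h_a$, after each $z_{a'}$, $a'\ne a$, has been added to the sample with weight $\theta_{a'}$. Let $\|\cdot\|_{(r)}$ be the $C^r$ norm in whichever of the scaled variables $x_a/H$, $h_a/H$ and $\kappa\theta_a/\delta$ are present. The $x_a$ range over cells and the $h_a$ over the block.

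**Lemma 2** *Fix $r$ and $j$. There are local variables $V_C\ge1$, with each moment bounded, such that $\|\zeta_h\|_{(r)}\le V_C\kappa^{1/2}$ on $C$. On the event $G_C=\{V_C\le n^\gamma\}$, for $x,x_a\in C$,*
$$\|\hat m_h-m-h^sb-\zeta_h\|_{(r)}\le V_CH\delta,\qquad\|\mu_a-m(x_a)\|_{(r)}\le V_C\delta .$$

*Proof:* Put $u_i=(X_i-x)/h$. Let $t_i$ be the remainder at $X_i$ of the degree $p$ Taylor expansion of $m$ at $x$. Then $\hat m_h-m=e_1^TS_h^{-1}(\mathbf a_h+\mathbf b_h)$, where
$$(S_h,\ \mathbf a_h,\ \mathbf b_h)=\frac1{nh^d}\sum_iK(u_i)\mathbf p(u_i)\,\big(\mathbf p(u_i)^T,\ \varepsilon_i,\ t_i\big).$$
We have $E\mathbf a_h=0$. In the norm $\|\cdot\|_{(r)}$, also $ES_h=fS+O(H)$, $E\mathbf b_h=O(H^s)$ and $e_1^T(fS)^{-1}E\mathbf b_h=h^sb+O(H^{s+1})$.

By Rosenthal's inequality, every scaled derivative of the three centered sums has $L^k$ norm of order at most $\kappa^{1/2}$, $\kappa^{1/2}$ and $H^s\kappa^{1/2}$, respectively. Sobolev's inequality in the scaled variables gives the same bounds for their $\|\cdot\|_{(r)}$ norms. Divide these norms by their orders, add them, add one, and multiply by a large constant to obtain $V_C$.

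On $G_C$ we have $S_h=fS+O(H)$, which gives the expansion. Adding the weighted points changes both sides of the normal equations by $O(\delta)$ in $\|\cdot\|_{(r)}$, which gives the last bound. ∎

The complement of $G=\bigcap_CG_C$ has negligible probability.

**Lemma 3** *Let $\phi$ be smooth in the scaled variables and vanish unless $x_a\in\operatorname{supp}\varphi_{C_a}$ for all $a\le j$. Let $\nu_1,\dots,\nu_j$ be smooth functions with $\vartheta=\max_a\|\nu_a-m(x_a)\|_{(r)}/H=o(1)$. Then there is $\tilde\phi$, supported in $\prod_aC_a$, with $\|\tilde\phi-\phi\|_{(r-1)}\lesssim\vartheta\|\phi\|_{(r)}$, such that for all bounded Borel functions $F_a$,*
$$\int\phi\prod_aF_a(\nu_a)\,dx_1\cdots dx_j=\int\tilde\phi\prod_aF_a(m(x_a))\,dx_1\cdots dx_j .$$

*Proof:* On each $C_a$ choose a coordinate in which the derivative of $m$ is bounded away from zero. Changing only these $j$ coordinates, solve $\nu_a(\Phi(x))=m(x_a)$ for $a\le j$. After division by $H$, and in the scaled variables, this system is a $C^r$ perturbation of size $\vartheta$ of a uniformly nonsingular diagonal system.

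The implicit function theorem gives a diffeomorphism $\Phi$, defined on slightly shrunken cells, whose image contains the support of $\phi$. In the scaled variables $\Phi$ is within $O(\vartheta)$ of the identity in $C^r$, jointly with the parameters. Take $\tilde\phi=(\phi\circ\Phi)\det D\Phi$. ∎

We apply Lemma 3 with $F_a=\lambda$ to integrals of loss differences, first supposing that $\lambda$ has a smooth density. The right side is then $\Lambda^{\otimes j}(\tilde\phi)$. The resulting identities extend to every $\lambda$ by mollification. Indeed, the loss differences (2.1) converge boundedly and almost everywhere, because the level sets of the predictions are null. On the other side, the integrals of $\tilde\phi$ over level sets of $m$ are continuous in the levels.

Define
$$L_C(h)=\int Q(m,\hat m_h)\varphi_Cwf\,dx,\qquad F_C(h)=\tfrac12\Lambda\{\varphi_Cwf(h^sb+\zeta_h)^2\},$$
and put $L^\circ=\sum_CL_C1_{G_C}$, using $r=3$ in Lemma 2. Then $L^\circ=L$ on $G$.

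**Lemma 4** *We have*
$$\|L_C1_{G_C}-F_C\|_{(2)}\lesssim\delta^2\pi_C\big(n^{-\gamma}+V_C^21_{G_C^c}\big). \tag{A.4}$$
*Under either sampling scheme, $\|EL^\circ-\bar R\|_{(2)}=o(\delta^2)$, and $EL-EL^\circ$ is negligible.*

*Proof:* Put $e=\hat m_h-m$. For smooth $\lambda$, $Q(m,\hat m_h)=\int_0^1te^2\lambda(m+te)\,dt$. On $G_C$, Lemma 3 replaces $L_C$ by $\Lambda(\varphi_Cwfe^2)/2$ with error $O(V_C^3\delta^3\pi_C/H)$. Lemma 2 replaces $e$ by $h^sb+\zeta_h$ with error $O(V_C^2H\delta^2\pi_C)$. Since $\|F_C\|_{(2)}\lesssim V_C^2\delta^2\pi_C$ always, (A.4) follows.

Under both schemes, $E\zeta_h=0$ and $E\zeta_h^2=v/(nh^d)+O(H\kappa)$ in $\|\cdot\|_{(2)}$. Now sum over cells using (A.1). The last assertion holds because the losses are bounded. ∎

The *central block* has $H=2h_0/3$, so that $\delta\asymp\delta_n\asymp\kappa^{1/2}$. In it we write $h=h_{\rm opt}(1+\tau)$. Let $R^\circ$ and $R^*$ be the expectations of $L^\circ$ under the Poisson and original schemes.

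By Lemma 4, both have second $\tau$-derivative of exact order $\delta_n^2$. Since $h_{\rm opt}$ minimizes $R_n$ over the grid, the first $\tau$-derivative of $R^*$ at zero is $O(\delta_n^2/n)$. Consequently
$$R_n(h)-R_n(h_{\rm opt})\asymp\delta_n^2\tau^2\qquad\text{for }|\tau|\ge n^{-2/3}. \tag{A.5}$$
This difference is $O(\delta_n^2n^{-4/3})$ for smaller $|\tau|$, and it is $\gtrsim\delta_n^2$ outside the central block.

Applying (A.3) to the first two derivatives of $L_C1_{G_C}$ gives, in the central block,
$$\big\|\sup_h|H\partial_h(L^\circ-R^\circ)|\big\|_k\lesssim\kappa\Pi. \tag{A.6}$$
Because the likelihood ratio is bounded, $|H\partial_h(R^*-R^\circ)|\lesssim\kappa\Pi$. Also $\delta_n^2/n\lesssim\kappa\Pi$, since $\Pi\gtrsim H^{d/2}$. Therefore
$$R^\circ(h)-R^\circ(h_{\rm opt})=l_n\tau+k_n(\tau)\delta_n^2\tau^2,\qquad|l_n|\lesssim\kappa\Pi,\quad k_n(\tau)\asymp1. \tag{A.7}$$
Moreover, $k_n(\tau)\to s(2s+d)A$ as $n\to\infty$ and $\tau\to0$.

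*The leave-one-out noise.* For $z=(x,y)$ put
$$g_h(z;\mathcal N)=w(x)[Q\{y,\hat m_h(x)\}-Q\{y,m(x)\}].$$
Then $T(h)=\sum_{z\in\mathcal N}g_h(z;\mathcal N\setminus\{z\})$ differs from $n\mathrm{CV}(h)$ by a term free of $h$. Since $\int g_h\,dP=L(h)$, the Mecke formula shows that $M(h)=T(h)-nL(h)$ has mean zero. It is a Poisson–Skorohod integral. Moment identities for such integrals are given by Privault (2009); we derive the form we need.

**Lemma 5** *Let $h,h'$ lie in a block, with $|h-h'|\le\Delta H$ and $(n\delta)^{-1}\le\Delta\le1$. For every $k$,*
$$\|M(h)-M(h')\|_k\lesssim\sigma(\Delta),\qquad\|M(h)\|_k\lesssim\sigma(1).$$
*If $\delta\Delta\ge n^{-2/3}$, then, with $h$ ranging over the grid points of the block,*
$$\Big\|\max_{|h-h'|\le\Delta H}|M(h)-M(h')|\Big\|_2\lesssim\sigma(\Delta). \tag{A.8}$$

*Proof:* Write $g=g_h-g_{h'}$, $M=M(h)-M(h')$, $\eta=\delta\Delta$ and $\sigma=\sigma(\Delta)$. Put $U_l=\sum_{z\in\mathcal N}g(z;\mathcal N\setminus\{z\})^l$. Define $D_j$ by the formal power series identity
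$$\sum_{j\ge0}\frac{D_jt^j}{j!}=e^{-tn\int g\,dP}\prod_{z\in\mathcal N}\{1+tg(z;\mathcal N\setminus\{z\})\}=\exp\Big\{tM-\sum_{l\ge2}\frac{(-t)^lU_l}l\Big\}. \tag{A.9}$$
Since $|U_l|\le U_2^{l/2}$, we have $|M^j-D_j|\lesssim\sum_{l=2}^j|M|^{j-l}U_2^{l/2}$. For even $j$, Young's inequality then gives
$$EM^j\lesssim|ED_j|+EU_2^{j/2}. \tag{A.10}$$

We first bound $ED_j$. Expand the middle expression of (A.9) and apply the Mecke formula. This gives
$$ED_j=n^jE\sum_{C_1,\dots,C_j}\ \sum_{\theta\in\{0,1\}^j}(-1)^{j-\sum_a\theta_a}\,\Gamma(\theta),$$
where
$$\Gamma(\theta)=\int\prod_a\varphi_{C_a}(x_a)\,g_a(\theta)\,P^j(dz).$$
Here $g_a(\theta)$ is $g$ at $z_a$, computed after adding each other point $z_{a'}$ with weight $\theta_{a'}$. The contribution of $G^c$ is negligible, so we work on $G$, with $r=j+2$.

For smooth $\lambda$,
$$g_a(\theta)=w(x_a)\int_{h'}^h(\mu_a-y_a)\,\frac{\partial\mu_a}{\partial h_a}\,\lambda(\mu_a)\,dh_a .$$
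Sum over the labels $y_a$ and use Lemmas 2 and 3. This expresses $\Gamma(\theta)$ as the integral of $\Lambda^{\otimes j}(\tilde\phi)$ over $h_1,\dots,h_j$ between $h'$ and $h$, with $\|\tilde\phi\|_{(j)}\lesssim\prod_a(V_{C_a}\delta/H)$. As explained after Lemma 3, this representation holds for every $\lambda$.

All dependence on $\theta$ is now in the smooth function $\tilde\phi$, and each $\theta_a$-derivative contributes a factor $\kappa/\delta$. The alternating sum equals $\int_{[0,1]^j}\partial_{\theta_1}\cdots\partial_{\theta_j}\Gamma\,d\theta$, so its absolute value is $\lesssim\prod_a(\Delta\kappa V_{C_a}\pi_{C_a})$.

The alternating sum vanishes if some $C_a$ is farther than $2H$ from all the other cells, because $\Gamma$ is then free of $\theta_a$. The remaining tuples split into clusters of sizes $l\ge2$. Summing $\prod\pi_{C_a}$ over the positions of one cluster gives $O(\sum_C\pi_C^l)=O(\Pi^l)$. Hence, for every $j\ge1$,
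$$|ED_j|\lesssim(\Delta n\kappa\Pi)^j\lesssim\sigma^j. \tag{A.11}$$

Next expand $U_2^{j/2}$ into sums over distinct points, with multiplicities $k_a$ adding to $j/2$, and apply the Mecke formula. On $G$, with $\mu_a$ evaluated at bandwidth $h$,
$$|g_a|\lesssim\lambda([\mu_a-V_{C_a}\eta,\ \mu_a+V_{C_a}\eta]).$$
By Lemma 3 and Lemma 1(i)–(ii), each tuple of cells contributes at most a constant times
$$E\prod_aV_{C_a}^{2k_a}\,nH^{d-1}I_{C_a}(\eta)\,\{I(\eta)/\eta\}^{k_a-1}. \tag{A.12}$$
Since $I(\eta)/\eta=\sigma^2/(n\eta)\le\sigma^2$, (A.1) gives $EU_2^{j/2}\lesssim\sigma^j$. With (A.10) and (A.11), this proves the first bound. The second is proved in the same way, with the straight segment from $m(x_a)$ to $\mu_a$ in place of the bandwidth path.

For (A.8), chain dyadically in $L^{12}$ from scale $\Delta$ down to scale $(n\delta)^{-1}$. By Lemma 1(i), level $l$ contributes $O(2^{l/12-l/2}\sigma)$. The final step involves at most $n^2$ grid points and contributes $O\{n^{1/6}(n\eta)^{-1/2}\sigma\}=O(\sigma)$. ∎

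In the central block put $Z=M+n(L^\circ-R^\circ)$. Then $EZ=0$, and $T=nR^\circ+Z$ on $G$. By (A.2) and (A.6), the increment bounds of Lemma 5 hold for $Z$ as well. The next lemma shows that they are sharp.

**Lemma 6** *There is $c_0>0$ such that, for $h=h_{\rm opt}(1+\tau)$ with $n^{-2/3}/\delta\le|\tau|\le c_0$,*
$$\|Z(h)-Z(h_{\rm opt})\|_2\gtrsim\sigma(|\tau|).$$

*Proof:* Use the notation of Lemma 5 with $h'=h_{\rm opt}$, and put $\eta=\delta|\tau|$. From $M^2=D_2+U_2$, (A.6) and (A.11),
$$(EU_2)^{1/2}\lesssim\|Z(h)-Z(h_{\rm opt})\|_2+|\tau|n\kappa\Pi .$$
It therefore suffices to prove
$$EU_2\gtrsim nI(\eta)\qquad\text{and}\qquad\|Z(h)-Z(h_{\rm opt})\|_2\gtrsim|\tau|n\kappa\Pi. \tag{A.13}$$

*First inequality.* Let $\ell(x)$ be the $\lambda$-measure of the half-open interval between $\hat m_h(x)$ and $\hat m_{h_{\rm opt}}(x)$. By (2.1), $g$ is affine in $y$ with slope $\pm w\ell$. Hence $EU_2\ge nE\int m(1-m)w^2\ell^2f\,dx$.

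The function $K^\circ$ is not identically zero, since otherwise $K^*$ would be homogeneous and compactly supported. So, for small $c_0$, $\{\zeta_h(x)-\zeta_{h_{\rm opt}}(x)\}/\eta$ has variance of exact order one. It is asymptotically normal uniformly in $x$ and $\tau$, its Lyapunov ratio being $O(\kappa^{1/2})$. By Lemma 2 there are constants $c_1,V$ such that each $x$ with $w(x)\varphi_C(x)>0$ satisfies, with probability at least $1/2$,
$$|\hat m_h(x)-\hat m_{h_{\rm opt}}(x)|\ge2c_1\eta\quad\text{and}\quad V_C\le V .$$
On this event, throughout $C$, both estimates are within $O(\delta)$ of $m$ and have bounded gradient. Their difference has gradient $O(\eta/H)$.

Fix a small closed ball in $\{w>0\}$ and a direction in which the derivative of $m$ is positive on that ball. Consider the segment centered at $x$ in that direction whose length is a large constant times $\delta$. Along it the two estimates stay at least $c_1\eta$ apart, and the smaller one sweeps over $[m(x)-\delta,m(x)+\delta]$. Thus the integral of $\ell^2$ over the segment is
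$$\gtrsim\int_{|t-m(x)|\le\delta}\lambda((t,t+c_1\eta])^2\,dt .$$
Take expectations, integrate over $x$ in the concentric ball of half the radius, and divide by $\delta$. This gives $EU_2\gtrsim n\int_O\lambda((t,t+c_1\eta])^2dt$, where $O$ is a fixed neighborhood of the value of $m$ at the center. Finitely many such $O$ cover a neighborhood of $J_0$. Hence $EU_2\gtrsim nI_0(c_1\eta)\gtrsim nI(\eta)$.

*Second inequality.* For compactly supported functions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports (Hörmander, 1983, Theorem 4.3.3). So $K_2=K^**K^*$ does not vanish identically on $\{|u|>1\}$. As $K_2$ has compact support, neither does $dK_2+u^T\nabla K_2$.

We can therefore choose a smooth $\chi$, compactly supported in $\{|u|>1\}$, such that $\Psi(\tau)=\int\chi((1+\tau)u)K_2(u)\,du$ has $\Psi'(0)=2$. Decrease $c_0$ so that $\Psi'\ge1$ on $[-c_0,c_0]$ and $\chi$ vanishes on $\{|u|\le1+c_0\}$. For a small constant $\omega>0$, put
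$$\alpha(x)=\sum_C\pi_Ce^{-\omega|x-x_C|/H},\qquad W=\sum_{i\ne j}\alpha(X_i)\,\chi\Big(\frac{X_i-X_j}{h_{\rm opt}}\Big)\varepsilon_i\varepsilon_j,$$
the last sum being over observations in $\mathcal U$. Then $|\nabla\alpha|\le\omega\alpha/H$ almost everywhere, and $\int\alpha^2\lesssim H^d\Pi^2$. It follows that $EW=0$ and $\|W\|_2\lesssim\Pi/\kappa$.

Where $w(x)>0$, we have $\alpha(x)\gtrsim H^{d-1}\lambda([m(x)-H,m(x)+H])$. Thus
$$\Lambda(w\alpha)\gtrsim H^{d-1}\int_{J_0}\lambda([t-H,t+H])\,\lambda(dt)\ge H^{d-2}I_0(H)\gtrsim\Pi^2 .$$

By the Mecke formula,
$$E(MW)=n\int E\big[g(z;\mathcal N)\{W(\mathcal N\cup\{z\})-W(\mathcal N)\}\big]P(dz).$$
The factor in braces has mean zero and depends only on observations farther than $(1+c_0)h_{\rm opt}$ from $x$. It is therefore independent of $g(z;\mathcal N)$, and $E(MW)=0$.

Next, $E\{\zeta_h(x)W\}=0$. With $f_1=m(1-m)f$,
$$E\{\zeta_h(x)^2W\}=\frac2{f(x)^2}\iint K^*(u)K^*(u')\,\chi\{(1+\tau)(u-u')\}\,(\alpha f_1)(x+hu)\,f_1(x+hu')\,du\,du' .$$
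Its $\tau$-derivative is $2m^2(1-m)^2\alpha(x)\{\Psi'(\tau)+O(\omega)+o(1)\}$, which is $\gtrsim\alpha(x)$ if $\omega$ is small. Hence
$$\Big|E\Big[W\sum_C\{F_C(h)-F_C(h_{\rm opt})\}\Big]\Big|\gtrsim|\tau|\Pi^2 .$$
By (A.3) and (A.4), replacing $\sum_CF_C$ by $L^\circ$ changes this expectation by $o(|\tau|\kappa\Pi)\|W\|_2=o(|\tau|\Pi^2)$. Therefore $|E[W\{Z(h)-Z(h_{\rm opt})\}]|\gtrsim n|\tau|\Pi^2$. The Cauchy–Schwarz inequality completes (A.13). ∎

We now prove the two parts of Theorem 1.

*Part (a).* The random part of $F_C$ has $\|\cdot\|_{(1)}$ norm $O(V_C^2\delta\kappa^{1/2}\pi_C)$. Applying (A.3) to it and to its derivative, and then (A.2), gives in every block
$$\Big\|\sup_h\Big|\sum_C(F_C-EF_C)\Big|\Big\|_2\lesssim\delta\kappa^{1/2}\Pi\lesssim\delta\eta_n .$$
Lemma 1(i) gives $\sigma(1)\lesssim n\eta_n(\delta+\eta_n)$. So, by Lemmas 4 and 5, on $G$,
$$T(h)/n=\{1+o(1)\}\bar R(h)+\mathcal E(h),\qquad\big\|\max_{h\text{ in the block}}|\mathcal E(h)|\big\|_2\lesssim\eta_n(\delta+\eta_n). \tag{A.14}$$

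Cover the grid by dyadic blocks. On each, $\bar R\asymp\delta^2\gtrsim\delta_n^2$, and each dyadic range of $\delta$ corresponds to $O(1)$ blocks. Also $T(h_{\rm opt})/n=O_P(\delta_n^2+\eta_n^2)$. Markov's inequality, summed over the blocks in which $\delta$ exceeds a large multiple of $\delta_n+\eta_n$, gives $R_n(\hat h)=O_P(\delta_n^2+\eta_n^2)$. This proves (a) along any subsequence on which $\Delta_n$ is bounded away from zero.

It remains to treat subsequences on which $\Delta_n\to0$. Summing (A.14) over blocks gives $\max_h|\mathcal E(h)|/\bar R(h)=O_P(\Delta_n)$. Hence $\hat h/h_0\to1$ in probability.

In the central block, $\sigma(\Delta)\lesssim n\delta_n^2\Delta\Delta_n$ for $\Delta\ge\Delta_n$. On the shell $\Delta/2<|\tau|\le\Delta$, the quadratic term of (A.7) contributes $\gtrsim n\delta_n^2\Delta^2$ to $T(h)-T(h_{\rm opt})$. By (A.2), (A.6) and (A.8), the maximum of the other terms has $L^2$ norm $O\{\sigma(\Delta)\}$. So $\hat h$ lies in the shell, and $G$ occurs, with probability $O(\Delta_n^2/\Delta^2)$. Summing over dyadic $\Delta$ gives $\hat h/h_{\rm opt}-1=O_P(\Delta_n)$, and (A.5) gives the bound on the price.

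*Part (b).* For a small constant $\epsilon_1$, take a grid point $h=h_{\rm opt}(1+\tau)$ with $|\tau|\sim\epsilon_1\min(\Delta_n,1)$ and $l_n\tau\le0$. Put $\sigma=\sigma(|\tau|)$.

The variable $Z(h)-Z(h_{\rm opt})$ has mean zero. By Lemmas 5 and 6, its $L^2$ and $L^4$ norms both have exact order $\sigma$. By Hölder's inequality, its negative part has expectation $\gtrsim\sigma$. The Paley–Zygmund inequality then gives $c_2>0$, free of $\epsilon_1$, such that
$$P\{Z(h)-Z(h_{\rm opt})\le-2c_2\sigma\}\ge3c_2 .$$
Since $\delta|\tau|\lesssim\epsilon_1\eta_n$, Lemma 1(i) gives $\sigma\gtrsim n\eta_n\delta|\tau|$, and so $n\delta^2\tau^2\lesssim\epsilon_1\sigma$. Fix $\epsilon_1$ small. By (A.7), with probability at least $2c_2$,
$$T(\hat h)\le T(h)\le T(h_{\rm opt})-c_2\sigma .$$

Now consider the grid points $h'$ with $|h'/h_{\rm opt}-1|\le\epsilon_2|\tau|$. By (A.2) and (A.6)–(A.8), the maximum of $|T(h')-T(h_{\rm opt})|1_G$ over them has $L^2$ norm $O(\epsilon_2^{1/2}\sigma)$. For small $\epsilon_2$, it follows that $|\hat h/h_{\rm opt}-1|>\epsilon_2|\tau|$ with probability at least $c_2$.

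By contiguity, this probability stays bounded away from zero under the original scheme. Since $\Delta_n\gtrsim n^{-1/2}$, (A.5) and the sentence following it give the lower bound on the price. This completes the proof.

### Proof of Theorem 2

We have $n\eta_n^2=I(\eta_n)/\eta_n^2$ and $n\delta_n^2\to\infty$. So (a) follows from Theorem 1 and Lemma 1(iv).

Since $R_n(h_{\rm opt})\asymp\delta_n^2$, Theorem 1 shows that the ratio in (b) tends to one exactly when $\Delta_n\to0$. By Lemma 1(i), $I(\delta_n)/(n\delta_n^4)$ lies between $\Delta_n^3$ and $4\Delta_n^2$ if $\Delta_n\le1$, and is at least $1/4$ otherwise. Thus $\Delta_n\to0$ is equivalent to $I(\delta_n)=o(n\delta_n^4)$. Finally, $n\delta_n^4$ is a constant multiple of $\delta_n^{2-d/s}$, and $\delta_{n+1}/\delta_n\to1$. This gives (3.1).

### Proof of Theorem 3

Put $\psi(u)=\operatorname{sgn}(u)|u|^{\beta-1}/2$. By scaling, $I(\eta)\sim k_\beta\eta^{2\beta-1}$, where $k_\beta=\int\{\psi(u+1)-\psi(u)\}^2du<\infty$.

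Work in the central block with $h_t=h_{\rm opt}(1+t\Delta_n)$ and $t$ bounded. We have $\Delta_n\to0$ and $\sigma(\Delta_n)\asymp n\eta_n^2$. Since $\eta_n/H\to0$ and $\beta<3/2$,
$$\Big(\frac{\Delta_nn\kappa\Pi}{n\eta_n^2}\Big)^2\asymp\frac{I(H)/H^2}{I(\eta_n)/\eta_n^2}\to0. \tag{A.15}$$
Put $M_n(t)=\{M(h_t)-M(h_{\rm opt})\}/(n\eta_n^2)$. By (A.6), (A.7) and (A.15), uniformly for bounded $t$,
$$\frac{T(h_t)-T(h_{\rm opt})}{n\eta_n^2}=M_n(t)+s(2s+d)At^2+o_P(1). \tag{A.16}$$

*Variances.* Take $g=g_{h_t}-g_{h_{t'}}$ with $t\neq t'$, and put $\xi=(\hat m_{h_t}-\hat m_{h_{t'}})/\eta_n$. By Lemma 2 and the central limit theorem, $\xi(x_n)$ converges in law to $(t-t')N_x$ whenever $x_n\to x\in\{m=c\}\cap\{w>0\}$. On $G_C$ we also have $|\xi|+H|\nabla\xi|\lesssim V_C$.

In each cell, make the change of variables $\Phi$ of Lemma 3 with $\nu_1=\hat m_{h_{t'}}$. It has Jacobian $1+o(1)$, and it changes $\xi$ by $O(V_C^2\delta/H)=o(1)$. Then apply the coarea formula, writing $m(x)=c+\eta_nu$. For fixed $u$, (2.1) shows that $g/\eta_n^{\beta-1}$ becomes
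$$\{w(x)(c-y)+o(1)\}\{\psi(u+\xi)-\psi(u)\},$$
apart from the values at the jump of $\psi$ when $\beta=1$. These do not matter, since $N_x$ has a continuous law.

For all $u$, $g^2/\eta_n^{2\beta-2}$ is $O\{V_C^2(1+|u|)^{2\beta-4}\}$, and this bound is integrable in $u$. Dominated convergence yields
$$\frac{EU_2}{(n\eta_n^2)^2}=\frac{E\int g^2dP}{I(\eta_n)}\to\Omega|t-t'|^{2\beta-1}. \tag{A.17}$$

*Normality.* Let $g$ now be a finite linear combination of the functions $(g_{h_t}-g_{h_{\rm opt}})/(n\eta_n^2)$, and define $M$, $U_l$ and $D_j$ accordingly. By polarization of (A.17), $EU_2\to v_0$, the variance of the same combination of the values $\Omega^{1/2}\mathbb B(t)$.

The sum $U_2$ is a sum of local variables. By (A.3), (A.12) and $I_C\le I$,
$$\operatorname{var}(U_2)\lesssim H^{d-1}+(n\eta_n)^{-1}\to0,\qquad EU_4\lesssim(n\eta_n)^{-1}\to0 .$$
This is where $d\ge2$ is used. Hence $U_2\to v_0$ in probability, and $|U_l|\le U_2U_4^{(l-2)/4}\to0$ in probability for $l\ge3$. Each moment of $M$ and $U_2$ is bounded.

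The proof of (A.11) is multilinear in $g$, so (A.15) gives $ED_j\to0$ for all $j\ge1$. By (A.9), for any subsequential limit $M_\infty$ of $M$, every nonconstant coefficient of the series $\exp(tM_\infty-v_0t^2/2)$ has mean zero. These equations determine the moments of $M_\infty$, so $M_\infty$ is $N(0,v_0)$.

Extend $M_n$ from the grid as a step function. It is asymptotically equicontinuous by (A.8). Thus it converges weakly to $\Omega^{1/2}\mathbb B$ on compact intervals.

*Return to fixed sample size.* Given $\epsilon>0$, split $w=w_1+w_2$ into smooth nonnegative parts, with $w_1$ supported in $\{|m-c|\le\epsilon\}$ and $w_2$ vanishing near $\{m=c\}$. The process $M_n$ is linear in $w$.

On the intervals $J_C$ belonging to $w_2$, the measure $\lambda$ has a bounded density. The proof of Lemma 5 uses $\lambda$ only on these intervals, up to negligible terms. So $w_2$ contributes $O_P(n^{-1/2}/\eta_n)=o_P(1)$ to $M_n$, uniformly on compact intervals and under both schemes.

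The contribution of $w_1$ depends only on the observations in a set of probability $\rho_\epsilon=O(\epsilon)$. On that set, the total variation distance between the two schemes equals that between $\mathrm{Bin}(n,\rho_\epsilon)$ and $\mathrm{Po}(n\rho_\epsilon)$, which is at most $\rho_\epsilon$. Letting $\epsilon\to0$ shows that (A.16) has the same weak limit under the original scheme.

The limit process is continuous and tends to infinity as $|t|\to\infty$. Its increments are nondegenerate Gaussian variables, so its minimizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). By Theorem 1(a), $(\hat h/h_{\rm opt}-1)/\Delta_n$ is tight. Under these conditions, weak convergence on compact intervals implies convergence of the minimizers (Kim and Pollard, 1990, Theorem 2.7). This completes the proof.
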